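# Robust Predictive Control of Hybrid Systems in Time Polynomial in the State Dimension, for Few Inputs and a Fixed Error Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid Model Predictive Control (MPC), constraints can be enforced despite model errors by solving a min-max problem over feedback policies. Without stability or discounting, the standard methods for this problem take time at least exponential in either the horizon or the state dimension. This paper asks whether both costs can be avoided.

We consider time-invariant hybrid linear systems with a bounded state set, $M$ input values, $K$ explicitly listed modes, and costs that depend on the input and the mode. For every integer $L\ge1$ we construct a state feedback whose worst-case cost is no larger than that of the best causal controller facing an additional error of $1/L$ of the state range. The horizon may be infinite, and neither stability nor controllability is assumed. Each control step solves $K^{O(M^L)}$ linear programs whose size does not depend on the horizon. For fixed $M$ and $L$, the method is polynomial in the state dimension and in the number of modes. We prove unconditionally that a doubly exponential dependence on $L$ is necessary. Under the exponential time hypothesis, $M^L$ cannot even be replaced by $M^{\gamma L}$ with $\gamma<1$. The method extends to piecewise-affine systems with a fixed number of continuous inputs. With arbitrarily many, the problem is NP-hard at a constant margin.

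## I. Introduction

Model Predictive Control (MPC) computes each control action by optimizing the future motion of the plant. For a hybrid linear system this optimization is a mixed-integer program, and its search space grows exponentially with the horizon.

Marcucci and Tedrake [1] observed that much of this search can be reused. They cover the search space with convex subproblems, drop those that disagree with the applied input, shift the others in time, and append a free stage. Their lower bounds survive any model error. Their upper bounds, which certify that the constraints can still be met, need a perfect model. They note that a robust formulation could remove this limitation, but would be much harder to solve [1, Section VI].

This paper determines how hard the robust problem is when a small margin on the error is allowed. A robust controller reacts to each error after seeing its effect, and the errors can change the modes that the plant visits. The unknown is therefore a policy on the whole state space, and it is natural to expect a cost exponential in the state dimension. We show that, if the plant has few inputs, a shifted cover of convex subproblems avoids this cost.

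### A. Related Works

Feedback min-max MPC for linear systems can be solved on a tree of disturbance scenarios, whose size is exponential in the horizon [2]. For piecewise-affine systems, exact dynamic programming is possible [3], but the number of polyhedra grows rapidly with the number of steps. Affine policies [4] are cheaper, at the price of restricting the controller. Over an infinite horizon the exact problem is undecidable, since planar piecewise-affine maps simulate Turing machines [5].

Hamilton–Jacobi methods [6], [7] and symbolic control [8], [9] handle long horizons by gridding the state space. The guarantee closest to ours is due to Liu [9]: a controller is found whenever one exists for a slightly larger disturbance. That result covers nonlinear systems and temporal-logic specifications, with a grid exponential in the dimension. Exponential lower bounds are known for abstractions that must approximate the state trajectories [10]. Ours only has to approximate the optimal cost.

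Several methods avoid the grid when the influence of distant stages decays. Examples are input-sequence abstractions of incrementally stable switched systems [11], max-plus methods for stable switched linear-quadratic problems [12], and sampling for discounted problems [13]. For nominal mixed-integer quadratic programs with indicators, recent approximation schemes use a similar decay [14] or are exponential in a treewidth [15]. The $\ell$-complete approximations of Moor and Raisch [16] need no stability. However, their supervisors observe only past discrete signals, and can fail where state feedback succeeds (see Example 1).

We borrow several ideas. The environment is described by nonanticipative responses to the inputs, as in differential games [17]. Averaging over staggered windows is related to Baker's shifting technique [18], and averaging along the path to the root is the usual proof that trees have Yu's property A [19]. Our finite problem is an energy game [20]. One of our lower bounds enforces honest play by the threat of a challenge, as in refereed games [21].

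### B. Contribution

We reduce the robust problem, for any horizon, to a finite game whose size does not depend on the state dimension. A position lists the modes with which the environment would answer every sequence of $L$ inputs. Whether a position can occur is decided by one Linear Program (LP).

Two arguments link this game to the plant. The first turns its solution into a state feedback with an exact closed-loop guarantee. The second turns any play of the finite environment into a causal error strategy that exceeds the nominal errors by at most $1/L$ of the state range. Together they give Theorem 1. To our knowledge, it is the first result in which, for a fixed margin and a fixed number of input values, an algorithm polynomial in the state dimension competes with all causal controllers of a hybrid linear system without stability or discounting.

We then show that the doubly exponential dependence on $L$ cannot be removed, and that the restriction to few inputs is necessary unless P = NP. These are complexity results. The bound is very large for small margins, and we do not claim a practical solver.

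### C. Article Organization

Section II states the problem and Section III constructs the finite game. Sections IV and V compare it with the plant, and Section VI contains the main theorem. Section VII treats continuous inputs and state-dependent costs. Section VIII gives the lower bounds in terms of the margin, and Section IX concludes. The reductions are in the appendices.

### D. Notation

Sums, differences and multiples of sets are in the Minkowski sense. Polytopes are given by rational linear inequalities, possibly with auxiliary variables. A word is a finite sequence of inputs. We write $|w|$ for its length, $\emptyset$ for the empty word, and $wz$ for concatenation. The bit size of a problem instance is $s$.

## II. Robust Hybrid Model Predictive Control

### A. Hybrid Linear Systems with Model Errors

The state lies in a polytope $\mathcal X\subset\mathbb R^n$. There is a set $\mathcal A$ of $M\ge2$ input values and a set $\mathcal I$ of $K\ge2$ modes. Each pair $(a,i)$ has a possibly empty polytope $\mathcal R_{a,i}\subseteq\mathcal X\times\mathcal X$ and a cost $c(a,i)\in\mathbb Z\cup\{\infty\}$.

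At time $t$ the controller measures $x_t$ and selects $a_t$. The environment then selects a mode $i_t$ and a state $x_{t+1}$ with
$$
(x_t,x_{t+1})\in\mathcal R_{a_t,i_t}. \tag{1}
$$
We call (1) the *plant*, and any sequence that obeys it a *run*. We make the following assumption throughout.

**Assumption 1.** For every $x\in\mathcal X$ and $a\in\mathcal A$, there are $i$ and $y$ with $(x,y)\in\mathcal R_{a,i}$.

Common models fit this description as follows.

- In a mixed logical dynamical system [22] whose independent inputs take finitely many values, a mode is an assignment of the dependent binaries. The dependent continuous variables and a polytopic model error, both of any dimension, are auxiliary variables of $\mathcal R_{a,i}$. Note that $m$ dependent binaries can give $2^m$ modes.
- A state constraint $g'x<b$ is a mode of infinite cost with relation $\{x\in\mathcal X\mid g'x\ge b\}\times\mathcal X$. The set $\mathcal X$ is chosen to contain the admissible states and their successors.

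### B. The Optimal Control Problem

For a horizon $T\in\mathbb N\cup\{\infty\}$, the cost of a run is
$$
J_T:=\sup_{k\in\mathbb N,\ k\le T}\ \sum_{t=0}^{k-1}c(a_t,i_t). \tag{2}
$$
For nonnegative costs this is the usual total cost. For costs in $\{0,\infty\}$ it records whether a constraint is violated. Negative costs allow average-cost requirements: if $c=\ell-\bar\ell$ for a constant $\bar\ell$, then $J_\infty\le\beta$ means that the first $k$ values of $\ell$ sum to at most $\beta+k\bar\ell$, for all $k$.

We measure additional errors against the *state range* $\Delta:=\mathcal X-\mathcal X$. For $\delta\ge0$, the *$\delta$-plant* has relations
$$
\mathcal R^\delta_{a,i}:=\{(x,y+e)\in\mathcal X\times\mathcal X\mid (x,y)\in\mathcal R_{a,i},\ e\in\delta\Delta\}.
$$
If $\mathcal X$ is a box, each coordinate can be perturbed by a fraction $\delta$ of its range.

Let $\theta^\delta_T(x)$ be the infimum, over all causal controllers, of the supremum of $J_T$ over the closed-loop runs of the $\delta$-plant from $x$. A causal controller can use all past inputs and modes, and all states up to the current one. We seek a controller whose worst-case cost on the plant (1) is at most $\theta_T^\delta(x_0)$.

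## III. Construction of the Cover

Fix an integer $L\ge1$. A *response tree* $\sigma$ assigns a mode $\sigma(w)$ to every word with $1\le|w|\le L$. We read $\sigma(wa)$ as the mode that the environment selects when the input $a$ follows the inputs $w$.

A *realization* of $\sigma$ is a family of states $(x_w)_{|w|\le L}$ such that
$$
(x_w,x_{wa})\in\mathcal R_{a,\sigma(wa)},\qquad |w|\le L-1,\ a\in\mathcal A. \tag{3}
$$
For fixed $\sigma$ these constraints are linear. Let $\mathcal X_\sigma$ be the polytope of the roots $x_\emptyset$ of all realizations, and let $\Sigma$ be the set of trees for which $\mathcal X_\sigma$ is nonempty. Since $M+\dots+M^L\le2M^L$,
$$
|\Sigma|\le K^{2M^L}.
$$

Trees are shifted in the manner of [1]: we keep the branch of the applied input, move it one step back in time, and leave the last level free. The possible results form the set
$$
\mathcal N(\sigma,a):=\{\sigma'\in\Sigma\mid \sigma'(w)=\sigma(aw)\text{ for }1\le|w|\le L-1\}. \tag{4}
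$$

**Proposition 1.** The polytopes $\mathcal X_\sigma$ cover $\mathcal X$. Moreover, $\mathcal N(\sigma,a)$ is nonempty for all $\sigma\in\Sigma$ and $a\in\mathcal A$.

*Proof.* By Assumption 1, a tree and a realization can be grown level by level from any root. For the second claim, take the part of a realization of $\sigma$ that starts at $x_a$ and grow it by one level. ∎

We now define tables $V_k:\Sigma\to\mathbb N\cup\{\infty\}$ by $V_0:=0$ and $V_{k+1}:=\mathcal BV_k$, where
$$
(\mathcal BV)(\sigma):=\max\Big\{0,\ \min_{a\in\mathcal A}\Big[c(a,\sigma(a))+\max_{\sigma'\in\mathcal N(\sigma,a)}V(\sigma')\Big]\Big\}. \tag{5}
$$
The operator $\mathcal B$ is monotone, so the tables increase to a limit $V_\infty$. Finite minima and maxima commute with increasing limits, so $\mathcal BV_\infty=V_\infty$. We transfer the tables to the state space by
$$
U_k(x):=\max\{V_k(\sigma)\mid x\in\mathcal X_\sigma\}. \tag{6}
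$$

**Example 1.** Let $\mathcal X=[-1,1]$ and $\mathcal A=\{-1,1\}$. The mode *ok* has zero cost and is always available. The mode *fail* has infinite cost and is available when $ax\le-1/2$. In both modes the next state is arbitrary.

Past inputs and modes say nothing about the current state, so any controller that sees only these can be made to fail. Now take $L=1$. The tree that answers both inputs with *fail* has no realization, since its root would satisfy both $x\le-1/2$ and $x\ge1/2$. Hence $V_\infty=0$. The tree detects that state feedback is safe because all its branches share one root.

## IV. Propagation of an Upper Bound

In the game (5), the environment announces its next $L$ answers before the controller moves. The true environment announces nothing, so a strategy for the finite game cannot be applied directly. Its values can nevertheless be used. Define
$$
Q_k(x,a):=\max\{c(a,i)+U_k(y)\mid i\in\mathcal I,\ (x,y)\in\mathcal R_{a,i}\}.
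$$
The maximum is attained because $U_k$ takes finitely many values.

**Lemma 1.** For all $x\in\mathcal X$ and $k\in\mathbb N\cup\{\infty\}$, we have $\min_aQ_k(x,a)\le U_{k+1}(x)$.

*Proof.* For each input $a$, choose $(i_a,y_a)$ attaining $Q_k(x,a)$. Choose also a tree $\sigma_a$ with $y_a\in\mathcal X_{\sigma_a}$ and $V_k(\sigma_a)=U_k(y_a)$. Join these trees under a new root and remove their last level:
$$
\sigma(a):=i_a,\qquad \sigma(aw):=\sigma_a(w)\quad\text{for }1\le|w|\le L-1.
$$
Joining their realizations in the same way gives a realization of $\sigma$ with root $x$. Thus $x\in\mathcal X_\sigma$, and $\sigma_a\in\mathcal N(\sigma,a)$ for every $a$. It follows that
$$
U_{k+1}(x)\ge V_{k+1}(\sigma)\ge\min_a\,[c(a,i_a)+V_k(\sigma_a)]=\min_aQ_k(x,a).\qquad∎
$$

Our controller is the one-step look-ahead law
$$
a_t\in\arg\min_{a\in\mathcal A}Q_{T-t-1}(x_t,a). \tag{7}
$$
It uses the current state and does not need to observe the mode. For $T=\infty$ it uses $Q_\infty$ at every step.

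**Proposition 2.** Every run of the plant under (7) satisfies $J_T\le U_T(x_0)$.

*Proof.* Assume $U_T(x_0)<\infty$, since otherwise there is nothing to prove. Lemma 1 gives
$$
c(a_t,i_t)+U_{T-t-1}(x_{t+1})\le U_{T-t}(x_t). \tag{8}
$$
By induction all these terms are finite. Sum (8) over $t<k$ and use $U_{T-k}\ge0$. ∎

## V. Tightness of the Upper Bound

Consecutive trees in the finite game must agree on their modes, but their realizations can be unrelated. The finite environment thus appears able to move the state arbitrarily at every step. The next lemma shows that small errors give it the same power. This is the only point where the comparison uses convexity.

**Lemma 2.** Let $T$ be finite. Let $(\sigma_w)_{|w|\le T}$ be trees in $\Sigma$ with $\sigma_{wa}\in\mathcal N(\sigma_w,a)$ for all $|w|<T$ and all $a$, and let $x\in\mathcal X_{\sigma_\emptyset}$. Then there are states $(\xi_w)_{|w|\le T}$ with $\xi_\emptyset=x$ and
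$$
(\xi_w,\xi_{wa})\in\mathcal R^{1/L}_{a,\sigma_w(a)},\qquad |w|<T,\ a\in\mathcal A.
$$

*Proof.* For each word $q$ with $|q|\le T$, fix a realization $(x^q_z)_{|z|\le L}$ of $\sigma_q$. Take $x^\emptyset_\emptyset=x$. For a word $w$ and $0\le j\le L$, write $w=qz$ with $|z|=\min\{j,|w|\}$, and set
$$
y^j_w:=x^q_z.
$$
This is the state predicted for $w$ by the realization chosen $j$ steps earlier, or by the initial one if $j>|w|$.

Let $|w|<T$ and $j\le L-1$, and write $w=qz$ as above. Then $y^{j+1}_{wa}=x^q_{za}$. Applying (4) once for each letter of $z$ gives $\sigma_q(za)=\sigma_w(a)$. By (3), therefore,
$$
(y^j_w,\ y^{j+1}_{wa})\in\mathcal R_{a,\sigma_w(a)},\qquad j=0,\dots,L-1. \tag{9}
$$
All $L$ pairs lie in the same polytope. Define
$$
\xi_w:=\frac1L\sum_{j=0}^{L-1}y^j_w,\qquad \zeta_w:=\frac1L\sum_{j=1}^{L}y^j_w .
$$
These points lie in $\mathcal X$, and $\xi_\emptyset=x$. Averaging (9) gives $(\xi_w,\zeta_{wa})\in\mathcal R_{a,\sigma_w(a)}$. Finally,
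$$
\xi_{wa}-\zeta_{wa}=\frac{y^0_{wa}-y^L_{wa}}{L}\in\frac1L\Delta.\qquad∎
$$

The state $\xi_w$ depends only on the inputs already applied. The lemma thus gives a causal strategy for the environment, and its errors do not accumulate over time.

**Proposition 3.** For all $x\in\mathcal X$ and $T\in\mathbb N\cup\{\infty\}$, we have $U_T(x)\le\theta^{1/L}_T(x)$.

*Proof.* Let $T$ be finite. Choose $\sigma_\emptyset$ attaining $U_T(x)$ in (6). Recursively, choose $\sigma_{wa}$ to maximize $V_{T-|w|-1}$ over $\mathcal N(\sigma_w,a)$. By (5), for every input $a$,
$$
V_{T-|w|}(\sigma_w)\le\max\{0,\ c(a,\sigma_w(a))+V_{T-|w|-1}(\sigma_{wa})\}. \tag{10}
$$
After the inputs $w$, let the environment answer the input $a$ with the mode $\sigma_w(a)$ and the state $\xi_{wa}$ of Lemma 2. Against any controller, this produces a run of the $1/L$-plant from $x$. Applying (10) along this run, and using $V_0=0$, we get
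$$
U_T(x)=V_T(\sigma_\emptyset)\le\max_{0\le k\le T}\sum_{t<k}c(a_t,i_t)=J_T.
$$
For the infinite horizon, $U_\infty(x)=\sup_{T\in\mathbb N}U_T(x)\le\sup_{T\in\mathbb N}\theta_T^{1/L}(x)\le\theta_\infty^{1/L}(x)$. ∎

## VI. Complexity Analysis

It remains to compute $V_\infty$ in finite time. The following is standard for energy games [20], and we include a proof for completeness. Let $N:=|\Sigma|$, and let the integer $C\ge1$ bound the absolute values of the finite costs.

**Lemma 3.** The finite entries of $V_\infty$ are at most $NC$. If entries above $NC$ are replaced by $\infty$ after each application of (5), the iteration reaches $V_\infty$ within $N(NC+1)$ steps.

*Proof.* By monotonicity, $V_\infty\le V$ for every $V\ge0$ with $\mathcal BV\le V$.

Suppose that a finite entry exceeds $NC$. Then one of the $N$ intervals $(b,b+C]$, with $b=0,C,\dots,(N-1)C$, contains no entry. Let $\mathcal H$ be the nonempty set of trees whose value is finite and above $b+C$. Obtain $V$ from $V_\infty$ by subtracting one on $\mathcal H$.

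Take $\sigma\in\mathcal H$ and an input $a$ that is optimal in (5) for $V_\infty$. Every $\sigma'\in\mathcal N(\sigma,a)$ either lies in $\mathcal H$ or has value at most $b$. In both cases $c(a,\sigma(a))+V(\sigma')\le V(\sigma)$. So $\mathcal BV\le V$ on $\mathcal H$, and the same holds outside $\mathcal H$ by monotonicity. This implies $V_\infty\le V$, a contradiction.

The modified operator is monotone and fixes $V_\infty$, so its iterates increase and stay below $V_\infty$. Each entry increases at most $NC+1$ times. A table $V$ that no longer changes satisfies $\mathcal BV\le V$, and hence equals $V_\infty$. ∎

**Theorem 1.** Consider the plant (1) under Assumption 1. Let $L\ge1$ and $T\in\mathbb N\cup\{\infty\}$.

1. From every $x_0\in\mathcal X$, every run under the feedback (7) satisfies $J_T\le U_T(x_0)$, and
$$
\theta^0_T(x_0)\le U_T(x_0)\le\theta^{1/L}_T(x_0).
$$
2. The offline computation consists of at most $K^{2M^L}$ LPs, followed by $T$ applications of (5). If $T=\infty$, at most $N(NC+1)$ applications suffice.
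3. Each control step solves at most $MK^{2M^L+1}$ LPs.

Every LP is a feasibility problem with at most $2M^L+1$ constraints of the form (1). For fixed $M$ and $L$, the offline time is thus polynomial in $s$ and $T$, or in $s$ and $C$ if $T=\infty$. The number and size of the online LPs are then polynomial in $s$ and independent of $T$.

*Proof.* The first claim combines Propositions 2 and 3. The set $\Sigma$ is found by testing (3) for each tree, and Lemma 3 covers $T=\infty$. For the third claim, note that $Q_k(x,a)$ is the largest value of $c(a,i)+V_k(\sigma)$ over the pairs $(i,\sigma)$ for which
$$
(x,y)\in\mathcal R_{a,i},\qquad y\in\mathcal X_\sigma
$$
has a solution $y$. This is one LP for each triple $(a,i,\sigma)$. ∎

For pure constraint satisfaction, the theorem gives persistent feasibility under model errors. It also gives an approximation scheme for the largest error that any controller can tolerate.

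**Corollary 1.** Let all costs lie in $\{0,\infty\}$, and let $T=\infty$.

1. The set $\{x\mid U_\infty(x)=0\}$ is $\mathcal X$ minus a union of at most $K^{2M^L}$ polytopes. It contains every $x$ with $\theta^{1/L}_\infty(x)=0$. Under (7), runs that start in it remain in it and violate no constraint.
2. Suppose $\theta^{1/L}_\infty(x)=0$, and let $\rho^*:=\sup\{\rho\in[0,1]\mid\theta^\rho_\infty(x)=0\}$. With $L+1$ applications of Theorem 1 we obtain a number $\rho\ge\rho^*-2/L$ and a feedback that, from $x$, violates no constraint on the $\rho$-plant.

*Proof.* The first claim follows from (6), (8) and Proposition 3. For the second, apply the theorem to the $j/L$-plant for $j=0,\dots,L$. Let $j^*$ be the largest $j$ that gives $U_\infty(x)=0$, noting that $j=0$ does. Set $\rho:=j^*/L$. If $j^*=L$ we are done. Otherwise $j^*+1$ gives $U_\infty(x)=\infty$. Enlarging a relation by $(j^*+1)/L$ and then by $1/L$ yields a subset of its enlargement by $(j^*+2)/L$. Hence $\theta_\infty^{(j^*+2)/L}(x)=\infty$. ∎

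## VII. Continuous Inputs and State-Dependent Costs

Consider the piecewise-affine system
$$
x_{t+1}=A_{v_t,i}\,x_t+B_{v_t,i}\,u_t+f_{v_t,i}+e_t\quad\text{if }x_t\in\mathcal P_i. \tag{11}
$$
The input $v_t$ takes finitely many values, the input $u_t$ lies in a box $\mathcal U\subset\mathbb R^p$, and the error $e_t$ lies in a nonempty polytope $\mathcal W$. The state must remain in a bounded set $\mathcal S:=\{x\mid Fx<h\}$. The $\mathcal P_i$ are nonempty polytopes whose union is the closure of $\mathcal S$. Where they overlap, either piece may act.

We let $\mathcal X$ be a polytope containing the $\mathcal P_i$ and all their successors under (11). The stage cost is a maximum of affine functions, $\ell=\max_j\ell_j$, scaled so that $0\le\ell\le1$ on $\mathcal S$.

### A. A Fixed Number of Continuous Inputs

**Corollary 2.** Fix $L$, $p$, and the number of values of $v_t$. Let $T$ and $1/\varepsilon$ be positive integers. A state feedback with the following property can be constructed and evaluated in time polynomial in $s$, $T$ and $1/\varepsilon$.

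Suppose that some causal controller keeps $x_0,\dots,x_{T-1}$ in $\mathcal S$ with $\sum_{t<T}\ell(x_t)\le\Theta$, for all errors in $\mathcal W+(2/L)\Delta$. Then the feedback keeps these states in $\mathcal S$ with $\sum_{t<T}\ell(x_t)\le\Theta+\varepsilon T$, for all errors in $\mathcal W$.

If there is no stage cost, the same holds for $T=\infty$, in time polynomial in $s$.

*Proof.* Replace $\mathcal U$ by a grid of $L^p$ points such that each $u$ has a grid point $\bar u\in u+(\mathcal U-\mathcal U)/L$. Successors that differ only in the continuous input all lie in $\mathcal X$, so $B_{v,i}(\bar u-u)\in\Delta/L$.

We build a plant (1) with inputs $(v,\bar u)$. It has one mode of infinite cost for each row of $F$, as in Section II-A. It also has a mode $(i,j,k)$ for each piece $i$, each affine function $\ell_j$, and each $k=0,\dots,1/\varepsilon$. This mode requires $x\in\mathcal P_i$ and $\ell_j(x)\ge k\varepsilon$, follows (11), and costs $k+1$. Assumption 1 holds, $M$ is fixed, and $K$ is polynomial. At $x\in\mathcal S$ every available mode costs at most $\ell(x)/\varepsilon+1$. Moreover, each active piece has an available mode that costs at least $\ell(x)/\varepsilon$.

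Round the continuous inputs of the given controller and apply it to the $1/L$-plant. Counting the rounding as an error, the resulting states form a trajectory of the original controller with errors in $\mathcal W+(2/L)\Delta$. Hence $\theta^{1/L}_T(x_0)\le\Theta/\varepsilon+T$, and Theorem 1 gives the same bound for (7).

A closed-loop trajectory of (11) under (7), labeled with the costliest modes consistent with it, is a run of the plant up to its first exit from $\mathcal S$. An exit before time $T$ would make an infinite cost available, so none occurs, and the cost bound follows. If there is no stage cost, use one mode of zero cost per piece. ∎

### B. Arbitrarily Many Continuous Inputs

The input dimension cannot be treated like the state dimension.

**Proposition 4.** There is a constant $\delta_0>0$ such that the following cases are NP-hard to distinguish, for systems (11) with one piece, no discrete input, and unrestricted $p$.

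1. Some controller satisfies the constraints forever, for all errors in $\mathcal W+\delta_0\Delta$.
2. No controller keeps $x_0,x_1,x_2$ in $\mathcal S$ for all errors in $\mathcal W$.

*Proof.* See Appendix A. ∎

## VIII. Optimality of the Dependence on the Margin

An instance of the *margin problem* consists of a plant satisfying Assumption 1 with costs in $\{0,\infty\}$, a state $x$, a horizon $T$, and an integer $L$. An algorithm must answer "safe" if $\theta_T^{1/L}(x)=0$ and "unsafe" if $\theta^0_T(x)=\infty$. Otherwise it may give either answer.

For fixed $M$ and $K$, Theorem 1 solves this problem in time $2^{O(M^L)}\operatorname{poly}(s)$ when $T=\infty$ or $T\le L+1$. The next theorem shows that the rate in the top exponent is optimal under the Exponential Time Hypothesis (ETH) [23].

**Theorem 2.** Assume ETH. For every $M\ge2$ and $0<\gamma<1$ there is a $K$ such that no algorithm solves the margin problem with $M$ inputs and $K$ modes in time $2^{M^{\gamma L}}\operatorname{poly}(s)$. This holds even for $T\le L+1$.

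*Proof.* See Appendix B. ∎

For an infinite horizon, a doubly exponential bound needs no hypothesis.

**Theorem 3.** Consider the margin problem with three inputs, seven modes, and $T=\infty$. No deterministic algorithm solves it in time $2^{o(n)}\operatorname{poly}(s)$ on the instances with $L\le3\log_2n+9$. Consequently, none solves it in time $2^{2^{\gamma L}}\operatorname{poly}(s)$ with $\gamma<1/3$.

*Proof.* See Appendix C. ∎

For the same class of plants, Theorem 1 takes time $2^{O(n^\gamma)}\operatorname{poly}(s)$ whenever $L\le\gamma\log_3n$. The exponential dependence on the state dimension therefore begins at margins of order $1/\log n$.

## IX. Conclusions

A cover of convex subproblems, shifted in time, is enough to control a hybrid linear system robustly over any horizon. The subproblems describe the responses of the environment to all input sequences of length $L$. The resulting feedback performs at least as well as any causal controller that faces an additional error of $1/L$ of the state range. For a fixed margin and a fixed number of input values, its complexity is polynomial in the state dimension and in the number of modes.

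The dependence on $L$ is doubly exponential, and in the worst case it must be. Our hard instances use the continuous state as a large addressable memory, which physical plants may rarely do. It remains open whether the trees can be generated on demand efficiently for such plants, for example by branch and bound with the certificate reuse of [1].

## Appendix A. Proof of Proposition 4

There are rational constants $0<\alpha<\beta<1$ for which it is NP-hard to distinguish multigraphs with a cut containing at least a fraction $\beta$ of the edges from those in which every cut contains at most a fraction $\alpha$ [24].

Given a multigraph, let the state be $(y,z,q)$, with $y$ and $z$ indexed by vertices and $q$ by edges. The dynamics are
$$
y^+=e,\qquad z^+=y,\qquad q^+=u,
$$
where the entries of $e$ lie in $[-1,1]$ and those of $u$ in $[0,3]$. The constraints require that all coordinates lie in $(-4,4)$, that $|z_j-z_k|<q_{jk}$ for every edge $jk$, and that the mean of $q$ is below $2\beta$. Take $\mathcal X=[-4,4]^n$. Initially $y=z=0$ and all entries of $q$ equal $\beta$.

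If there is a cut of fraction at least $\beta$, the environment selects its sign vector as the first error. At time 2 the edge constraints force the mean of $q$ above $2\beta$. This is the second case.

Suppose instead that every cut has fraction at most $\alpha$. Let $\eta:=\min\{(\beta-\alpha)/4,\,1/6\}$ and $\delta_0:=\eta/8$, so that additional errors are at most $\eta$ per coordinate. Apply $u_{jk}:=|y_j-y_k|+4\eta$, which is at most $2+6\eta\le3$. The coordinate bounds hold, and
$$
|z^+_j-z^+_k|\le|y_j-y_k|+2\eta<q^+_{jk}.
$$
The mean of $|y_j-y_k|$ is convex in $y$. Its maximum over the cube of radius $1+\eta$ is thus attained at a vertex, and is at most $2(1+\eta)\alpha$. The mean of $q^+$ is therefore at most $2\alpha+7\eta<2\beta$. This is the first case. ∎

## Appendix B. Proof of Theorem 2

In both remaining reductions $\mathcal X$ is a unit cube, so the $\delta$-plant adds at most $\delta$ to each coordinate in absolute value. Both use the same device. Consider a table $y$ whose rows are indexed by words of length $r\ge1$, and define the linear map
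$$
(\mathrm{Read}_a\,y)_{b_1\cdots b_r}:=y_{ab_1\cdots b_{r-1}}.
$$
Apply $\mathrm{Read}_{a_1},\dots,\mathrm{Read}_{a_j}$ in this order, with $j\le r$, each followed by an error of at most $\delta$ per entry. By induction, the result $y^{(j)}$ satisfies
$$
\big\|y^{(j)}_{b_1\cdots b_r}-y_{a_1\cdots a_jb_1\cdots b_{r-j}}\big\|_\infty\le j\delta. \tag{12}
$$
While the controller spells the address of a row, some row of the current table stays within $j\delta$ of it. Without errors, all rows equal the addressed one after $r$ steps.

A projection game consists of a bipartite graph, label sets $\Lambda$ and $\Lambda'$ for its left and right vertices, and a map $\pi_{uv}:\Lambda\to\Lambda'$ for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

We use the following theorem of Moshkovitz and Raz [25]. For every constant $\eta>0$, a 3-CNF formula of size $\lambda$ can be converted in polynomial time into a projection game of size $\lambda^{1+o(1)}$ with label sets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a fraction $\eta$ of them.

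*Construction.* Fix a rational $\eta\in(0,1-\gamma)$. Let $r\ge1$ be minimal such that $M^r$ is at least the number of left vertices. Assign a left vertex to each address in $\mathcal A^r$, using every vertex at least once. Set
$$
L:=\lceil(r+1)/(1-\eta)\rceil,\qquad \delta:=1/L,\qquad T:=r+2\le L+1.
$$
The state consists of a table with rows in $[0,1]^\Lambda$ and a flag $g$. Initially the table is zero and $g=1$. There are $|\Lambda|+2$ modes, all of which set $g^+=0$.

- *Draw* requires $g=1$ and costs zero. The environment selects probability distributions $\mu_u$ on $\Lambda$ and $\nu_v$ on $\Lambda'$ such that, for each edge, $\nu_v$ is the image of $\mu_u$ under $\pi_{uv}$. Each row becomes the distribution of its vertex. These conditions are linear.
- *Read* is always available, costs zero, and applies $\mathrm{Read}_a$.
- *Reveal $k$*, for $k\in\Lambda$, requires entry $k$ of every row to equal one. It has infinite cost and sets the table to zero.

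*Satisfiable formulas.* The environment draws the point masses of a satisfying labeling and then reads $r$ times. All rows now equal one unit vector, which it reveals. Hence $\theta^0_T=\infty$.

*Unsatisfiable formulas.* In any draw, some $\mu_u$ has all entries below $\eta$. Otherwise we could give each left vertex a label of mass at least $\eta$ and sample the right labels from the $\nu_v$. Every edge would then be satisfied with probability at least $\eta$, which is impossible.

So in the $\delta$-plant, some row has all entries below $\eta+\delta$ at time 1. This also holds if the first mode was *read*. The controller spells the address of such a row. No further draw is possible, since $g\le\delta<1$. By (12), at each time up to $r+1$ some row has all entries below $\eta+(r+1)\delta\le1$. No label can be revealed, and $\theta^\delta_T=0$.

*Running time.* The plant has size polynomial in $\lambda$, and
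$$
M^{\gamma L}=O\big((M^r)^{\gamma/(1-\eta)}\big)\le\lambda^{\gamma/(1-\eta)+o(1)}.
$$
Since $\gamma/(1-\eta)<1$, the excluded algorithm would decide 3-SAT in time $2^{O(\lambda^{\gamma'})}$ for some $\gamma'<1$. This contradicts ETH. ∎

## Appendix C. Proof of Theorem 3

By the time hierarchy theorem [26], some language is decidable in time $2^{O(\lambda)}$ but not in time $2^{o(\lambda)}$, where $\lambda$ is the input length. By [27], it is accepted by an alternating Turing machine in space $O(\lambda)$. We may assume that the machine has one tape and that each nonhalting configuration has two successors, numbered 0 and 1.

Encode configurations with $O(\lambda)$ bits, one of which, $y_{\rm acc}$, marks the accepting halting configurations. For $a\in\{0,1\}$, a circuit of size $O(\lambda)$ checks that either $y$ is universal and $z$ is its successor number $a$, or $y$ is existential and $z$ is one of its successors. Introducing a variable for each gate turns this circuit into a 3-CNF formula $\varphi_a(y,z)$. We append the gate variables to $z$, ignore the corresponding entries of $y$, and pad both vectors to length $2^r=O(\lambda)$ with $r\ge1$.

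Let $\mathcal G$ be the smallest set of binary vectors that contains $y$ whenever $y_{\rm acc}=1$, or whenever for both values of $a$ some $z\in\mathcal G$ satisfies $\varphi_a(y,z)$. The machine accepts exactly when its initial configuration $y^0$ lies in $\mathcal G$.

*Construction.* The inputs are $0$, $1$ and $\#$. The state is $(y,d,g)$, where $y$ is a table of $2^r$ scalars indexed by binary words, $d=(d_0,\dots,d_r)$ is a timer, and $g$ is a flag. The initial state is $(y^0,0,1)$.

We say that a real pair $(y,z)$ *fractionally satisfies* $\varphi_a$ if the literals of each clause sum to at least one, a negated variable $b$ having value $1-b$. The seven modes are listed below. For inputs not listed, the relation is empty.

| Mode | Inputs | Condition | Next state | Cost |
|---|---|---|---|---|
| move | $a\in\{0,1\}$ | $g=1$ | $(z,0,1)$, for any $z\in[0,1]^{2^r}$ such that $(y,z)$ fractionally satisfies $\varphi_a$ | $0$ |
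| accept | $0,1$ | $g=1$, $y_{\rm acc}=1$ | $0$ | $\infty$ |
| challenge | $\#$ | $g=1$ | $(y,(1,0,\dots,0),1/2)$ | $0$ |
| read | all, with $\#$ read as $0$ | $g=1/2$, $d_r=0$ | $(\mathrm{Read}_a\,y,(0,d_0,\dots,d_{r-1}),1/2)$ | $0$ |
| reveal 0 | all | $g=1/2$, all entries of $y$ are $0$ | $0$ | $\infty$ |
| reveal 1 | all | $g=1/2$, all entries of $y$ are $1$ | $0$ | $\infty$ |
| quit | all | none | $0$ | $0$ |

All relations are polytopes of size polynomial in $\lambda$, and *quit* ensures Assumption 1. Set
$$
L:=3(r+3),\qquad\delta:=1/L,\qquad\kappa:=(r+2)\delta,
$$
so that $\kappa+\delta=1/3$. An error of size $\delta$ cannot carry the flag from one of the values $0$, $1/2$, $1$ to another. In particular, after one *quit* no other mode is ever available.

*The machine accepts.* The environment keeps $y$ binary and in $\mathcal G$. It answers an input $0$ or $1$ with *accept* if $y_{\rm acc}=1$. Otherwise it moves to a vector that entered $\mathcal G$ earlier in the inductive definition, which can happen only finitely often. It answers $\#$ with *challenge* and then $r$ reads. All entries of the table are then the same bit, which it reveals. Hence $\theta^0_\infty=\infty$.

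*The machine does not accept.* We give a safe controller for the $\delta$-plant. Call a table *clean* if it has no entry in $[\kappa,1-\kappa]$, and denote the rounding of a clean table by $\hat y$. While only moves have occurred, the controller maintains the invariant that $y$ is either not clean or satisfies $\hat y\notin\mathcal G$. This holds initially.

Suppose $y$ is clean. Then $\hat y_{\rm acc}=0$, so *accept* is unavailable. Since $\hat y\notin\mathcal G$, there is an $a\in\{0,1\}$ for which no $z\in\mathcal G$ satisfies $\varphi_a(\hat y,z)$, and the controller applies it. Unless the environment quits, it selects a real vector $z$, and the next table $y'$ is within $\delta$ of $z$. If $y'$ is clean, each literal that is false at $(\hat y,\hat y')$ has value below $\kappa+\delta=1/3$ at $(y,z)$. Each clause has at most three literals, whose values sum to at least one, so it contains a true literal. Thus $\varphi_a(\hat y,\hat y')$ holds and $\hat y'\notin\mathcal G$. The invariant is preserved.

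Suppose $y$ is not clean. The controller applies $\#$, for which *accept* is unavailable, and then spells the address of an entry in $[\kappa,1-\kappa]$. By (12), after the challenge and $j\le r$ reads, some entry is within $(j+1)\delta<\kappa$ of that value. This entry is neither 0 nor 1, so neither reveal is available. After $r$ reads we have $d_r\ge1-(r+1)\delta>0$, so no further read is possible and the environment must quit.

No infinite cost is incurred in either case, and $\theta^{\delta}_\infty=0$.

*Running time.* We have $n=2^r+r+2=O(\lambda)$ and $L\le3\log_2n+9$. An algorithm with running time $2^{o(n)}\operatorname{poly}(s)$ would decide the language in time $2^{o(\lambda)}$, a contradiction. The second claim follows because $2^{\gamma L}=o(n)$ on these instances when $\gamma<1/3$. ∎
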